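# The Price of Wiggle Room: Tight Bounds on Convex-Clause Frames for Zero-Drift Random-Walk MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIC3 proves that a reachability probability is at most $\lambda$ by learning an inductive frame, a conjunction of guarded upper bounds. We determine how the number of convex clauses in such a frame depends on $\lambda$, for MDPs in which $d$ counters take non-degenerate zero-drift steps in a convex region of width $N$. Apart from at most $d$ critical values, every safe threshold costs $\Theta(N^j)$ clauses for an *integer* $j$. The lower bounds extend to $k$-induction. For the simple random walk between two concentric spheres, linear clauses attain the bounds, and the critical values are the hitting probabilities in dimensions $1,\dots,d$.

## 1 Introduction

*PrIC3.* Batz et al. [1] lift IC3 to Markov decision processes (MDPs). Their algorithm proves that bad states are reached with probability at most $\lambda$ by constructing an inductive frame $F$. The frame is a conjunction of clauses "$s\in G\Rightarrow F[s]\le p(s)$". Generalization tries to make $G$ large, with a bound $p$ that is constant, linear, polynomial or piecewise linear in one program variable.

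*Wiggle room.* The experiments in [1] suggest that generalization is indispensable, and that the gap between $\lambda$ and the true probability, the "wiggle room", matters. Better generalizations and oracles are left to future work. We ask what they could achieve at best: how many clauses does the smallest frame for a given threshold have?

*A staircase.* We answer this for zero-drift random-walk MDPs in convex regions (Def. 1) and for clauses whose guard and bound are convex, which includes all linear clauses. As an example, let a simple random walk on $\mathbb Z^3$ start at distance $10N$ from the origin. It fails on reaching distance $N$ and stops at distance $100N$. The failure probability tends to $1/11$, and the optimal frames have the following sizes.

| threshold $\lambda$ | $(\frac1{11},\frac12)$ | $(\frac12,\frac{10}{11})$ | $(\frac{10}{11},1)$ |
|---|---|---|---|
| linear or convex clauses | $\Theta(N^2)$ | $\Theta(N)$ | $\Theta(1)$ |

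The numbers $10/11$ and $1/2$ are the limiting failure probabilities of the same walk in dimensions one and two. So $o(N^2)$ linear clauses can prove no better bound for the spatial walk than holds for the planar one.

Such a staircase exists for every system in our class. In particular, if $o(N^{j+1})$ convex clauses suffice for one threshold, then $O(N^j)$ suffice for every larger one. To our knowledge, this is the first tight trade-off between threshold and symbolic invariant size for a class of MDPs. Three obstacles arise.

*Challenge 1 (There is no target function).* With constant wiggle room, a frame may be far from the reachability probabilities and may jump between neighboring states. Lower bounds for approximating a given function therefore do not apply. We show that inductivity forces the frame to stay within $O(N^{-2})$ of *some* smooth function, with prescribed curvature, on a constant fraction of all states. △

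*Challenge 2 (Curvature depends on the scale).* The directions in which this function is concave can change with location and scale, and guards may overlap. We show that at most locations only boundedly many changes occur. This gives bounds without logarithmic losses. △

*Challenge 3 (Inductivity tolerates no rounding).* Interpolating an invariant generally destroys inductivity. We assemble frames from finitely many quadratics and cut these into clauses without any error. △

*Structure of this paper.* Sect. 2 fixes the model and Sect. 3 states the main theorem. Sects. 4 and 5 prove its upper bound (Chall. 3) and lower bound (Chall. 1 and 2). Sect. 6 treats the simple random walk, and Sect. 7 returns to PrIC3. Three lemmas are proved in App. A.

**Related Work.**

*Invariant synthesis.* Closest to our question is [2], which synthesizes piecewise linear invariants. It notes that one piece per state always suffices, and leaves open whether its hard benchmarks are amenable to piecewise linear invariants. Latticed $k$-induction [3], used for piecewise bounds in [4], strengthens the proof rule. Later variants of probabilistic IC3 [5] change the search. Our bounds concern the certificate, however it is found.

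*Lower bounds.* Feldman et al. [6] bound the number of queries needed to infer Boolean invariants. Ahmadi and Jungers [7] show that Lyapunov functions of switched systems can need arbitrarily many pieces. Our use of parity classes and midpoints follows the midpoint lemma of Lubin, Zadik and Vielma [8].

*Elliptic equations.* We borrow several techniques from analysis:

- Perron's method and comparison [9], and their use for piecewise smooth approximation [10];
- relaxed limits [11];
- convex envelopes of supersolutions and their contact sets [12,13];
- quantitative differentiation with stopping times [14,15].

Equations for Hessian eigenvalues are studied in [16,17]. The idea of describing a lattice problem by the Hessians it can realize appears in work on sandpiles [18].

## 2 Problem Statement

**Definition 1 (Walk systems).** A *walk system* of dimension $d\ge2$ consists of

- a bounded, open, convex set $D\subset\mathbb R^d$ and a point $x_0\in D$,
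- a set $B\subset D$ that is a finite union of compact convex sets with nonempty interior, and
- finitely many actions $a$, each with a finitely supported random step $\xi_a\in\mathbb Z^d$ of mean zero and positive definite covariance matrix $\Sigma_a$.

For large $N$ it defines an MDP $\mathfrak M_N$. In an *inner* state $s\in\mathbb Z^d\cap ND$, action $a$ leads to $s+\xi_a$. Successors outside $ND$ are absorbing. The states in $NB$ are bad, and the initial state is $s_I=\lfloor Nx_0\rfloor$. △

Let $\Pr_N$ be the maximal probability of reaching a bad state from $s_I$. A *frame* maps states to $[0,1]$. The Bellman operator $\Phi(F)[s]$ is $1$ at bad states, $F[s]$ at absorbing states, and $\max_a\mathbb E\,F[s+\xi_a]$ elsewhere. An *inductive invariant for $\lambda$* is a frame with $\Phi(F)\le F$ and $F[s_I]\le\lambda$. It bounds the maximal reachability probabilities, which form the least fixed point of $\Phi$ [1].

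Following [3], put $F^{(0)}=F$ and $F^{(i+1)}=\min(\Phi(F^{(i)}),F)$, and call $F$ *$k$-inductive* if $\Phi(F^{(k-1)})\le F$. By monotonicity the $F^{(i)}$ decrease. For $k$-inductive $F$ we thus have $\Phi(F^{(k-1)})=F^{(k)}\le F^{(k-1)}$.

**Definition 2 (Clauses).** A *clause* is a convex guard $G\subseteq\mathbb R^d$ with a bound $p\colon G\to\mathbb R$. It is *convex* if $p$ is convex, and *linear* if $p$ is affine and $G$ is a polyhedron. Clauses $(G_i,p_i)$ *describe* the frame $F$ if, for every state $s$,
$$F[s]=\min\bigl(\{1\}\cup\{p_i(s)\mid s\in G_i\}\bigr).\qquad\triangle$$

Guards may overlap, and we restrict neither their complexity nor any coefficients.

> Given a walk system and a threshold $\lambda$, determine the growth of $\mathrm{size}_N(\lambda)$, the least number of convex clauses describing an inductive invariant of $\mathfrak M_N$ for $\lambda$.

*Notation.* Constants $c,C>0$ may depend on the system and on $\lambda$, but not on $N$ or $k$. Matrices carry the Frobenius norm, and $\preceq$ is the semidefinite order. A *quadratic* is a polynomial of degree at most two. It *touches $u$ from below* at $z$ if it equals $u$ at $z$ and is at most $u$ nearby. Touching from above is symmetric. We fix a smooth, even probability density $\psi$ supported in the unit ball.

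## 3 The Staircase

A quadratic $q$ with Hessian $Q$ satisfies
$$\mathbb E\,q\Bigl(\frac{s+\xi_a}N\Bigr)=q\Bigl(\frac sN\Bigr)+\frac{\operatorname{tr}(\Sigma_aQ)}{2N^2}.\tag{1}$$
So $q$ respects inductivity if these traces are nonpositive. If $Q$ has $j$ negative eigenvalues, then $q$ is convex on suitable slices of codimension $j$, and about $N^j$ slices should cover the states. This suggests the set
$$\mathcal Q_j=\{Q\text{ symmetric}\mid \operatorname{tr}(\Sigma_aQ)\le0\text{ for all }a,\ Q\text{ has at most }j\text{ negative eigenvalues}\}.$$

**Definition 3 (Critical thresholds).** Let $\mathcal Q$ be a set of symmetric matrices. A *$\mathcal Q$-supersolution* is a lower semicontinuous function $u\colon D\to[0,1]$ with $u=1$ on $B$ and the following property: if a quadratic with Hessian $A$ touches $u$ from below, then $A\preceq Q$ for some $Q\in\mathcal Q$. For $0\le j\le d-1$, let
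$$\lambda_j=\inf\{u(x_0)\mid u\text{ is a }\mathcal Q_j\text{-supersolution}\}.\qquad\triangle$$

The constant $1$ is a $\mathcal Q_0$-supersolution, so $1\ge\lambda_0\ge\dots\ge\lambda_{d-1}$.

**Theorem 1 (Staircase).** *For every walk system:*

1. *If $j\le d-1$ and $\lambda>\lambda_j$, then $\mathrm{size}_N(\lambda)=O(N^j)$.*
2. *If $j\le d-2$ and $\lambda<\lambda_j$, then for all $N$ and $k$, describing a $k$-inductive frame with $F[s_I]\le\lambda$ takes at least $c\,(N/\sqrt k)^{j+1}$ convex clauses.*

*In particular, $\mathrm{size}_N(\lambda)=\Theta(N^j)$ whenever $\lambda_j<\lambda<\lambda_{j-1}$.*

The last critical threshold recovers the original verification problem.

**Recovery Statement 1.** *$\Pr_N\to\lambda_{d-1}$ as $N\to\infty$.*

Hence Thm. 1 covers every threshold that is safe for all large $N$, except the $\lambda_j$ themselves.

## 4 Building Small Frames

Let $\mathcal P$ be a set of rational symmetric matrices that contains $0$ and satisfies $\operatorname{tr}(\Sigma_aQ)\le0$ for all $Q\in\mathcal P$ and all $a$. Write $\overline{\mathcal P}$ for its closure.

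**Definition 4 (Patchworks).** A *patchwork* is a function $w\colon\mathbb R^d\to(-\infty,1]$ with $w\ge0$ on $\overline D$ and $w=1$ on $B$ that, near each point, is the minimum of finitely many rational quadratics with Hessians in $\mathcal P$. △

**Lemma 1.** *If $u$ is a $\overline{\mathcal P}$-supersolution with $u(x_0)<\lambda$, then some patchwork has $w(x_0)<\lambda$.*

The proof is in App. A.1. A single patchwork yields frames for all large $N$.

**Lemma 2.** *Let $w$ be a patchwork with $w(x_0)<\lambda$. For large $N$, some inductive invariant for $\lambda$ is described by $O(1)$ clauses with quadratic bounds. If the form of each $Q\in\mathcal P$ is nonnegative (resp. zero) on a rational subspace of codimension $j$, then $O(N^j)$ convex (resp. linear) clauses describe the same frame.*

*Proof.* Cover $\overline D$ by finitely many open boxes $U_i$ on which $w=\min_l q_{il}$. Fix a rational $\varepsilon>0$ with $w(x_0)+\varepsilon<\lambda$. For large $N$, the clauses $(NU_i,\ q_{il}(\cdot/N)+\varepsilon)$ describe
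$$F[s]=\min\bigl(1,\ w(s/N)+\varepsilon\bigr).$$
By continuity, $F\ge0$ and $F[s_I]\le\lambda$ for large $N$. Bad states have value $1$.

Let $s$ be inner with $F[s]<1$. By the Lebesgue number lemma, one box $NU_i$ contains $s$ and all its successors. One of its clauses is tight at $s$ and bounds $F$ at the successors. So (1) gives $\Phi(F)[s]\le F[s]$.

For the second claim, write the subspace belonging to $q_{il}$ as the kernel of an integer $j\times d$ matrix $T$. On states, $Ts$ takes $O(N^j)$ values. Split the guard according to this value. On each part the bound is convex (resp. affine). ∎

*Proof of Thm. 1.1.* Let $\mathcal P$ consist of $0$ and the rational $Q$ that have $\operatorname{tr}(\Sigma_aQ)<0$ for all $a$ and are positive definite on a rational subspace of codimension $j$. By Lems. 1 and 2, it suffices to show $\mathcal Q_j\subseteq\overline{\mathcal P}$.

A nonzero $Q\in\mathcal Q_j$ has a negative eigenvalue, since $\Sigma_a\succ0$. Let $\Pi$ be the orthogonal projection onto the span of its negative eigenvectors. For $0<\varepsilon'\ll\varepsilon$, the matrix $Q-\varepsilon\Pi+\varepsilon'\mathrm{Id}$ has negative trace against each $\Sigma_a$ and is positive definite on $\ker\Pi$. Both properties survive small perturbations that make the matrix and the subspace rational. ∎

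## 5 Ruling Out Smaller Frames

**Inductive frames rest on a curved function.** The next lemma addresses Chall. 1. It makes no assumption on how frames are described.

**Lemma 3 (Envelope).** *Let $j\le d-1$ and $\lambda<\lambda_j$. For infinitely many $N$, let $F_N$ be an inductive invariant for $\lambda$. Then $j\le d-2$. Moreover, there are $c,\kappa,r>0$, $M\ge1$, $z\in D$, and a symmetric matrix $A$ with a positive eigenvalue, such that the following holds for infinitely many of these $N$.*

*The set $\Lambda=\{s\in\mathbb Z^d: |s-Nz|\le rN\}$ consists of inner states, and there is a smooth $W\colon\mathbb R^d\to\mathbb R$ such that:*

- *(a) $\nabla^2W\succeq A$ and $\|\nabla^2W\|\le M$ everywhere.*
- *(b) The mean of $\nabla^2W$ over any cube of side at least $M$ has $j+1$ eigenvalues $\le-\kappa$.*
- *(c) $N^2F_N\ge W-M$ on $\Lambda$.*
- *(d) $N^2F_N\le W$ on a set $Z$ of at least $cN^d$ states within distance $rN/2$ of $Nz$.*

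**A convex clause fits few of these states.** Put
$$\Delta_W(x,y)=W(x)+W(y)-2W\bigl(\tfrac{x+y}2\bigr).$$
The next lemma addresses Chall. 2.

**Lemma 4 (Counting).** *For $1\le m\le d-1$ and $M,\kappa,\theta>0$ there is a constant $K$ with the following property. Let $W\colon\mathbb R^d\to\mathbb R$ be smooth with $\|\nabla^2W\|\le M$. Assume that the mean of $\nabla^2W$ over any cube of side at least $1$ has $m$ eigenvalues $\le-\kappa$. Let $L\ge1$ be a power of two.*

*Then we can discard at most $\theta L^d$ unit cubes of $[0,L)^d$ so that $|E|\le KL^{d-m}$ holds for every set $E$ that consists of at most one point from each remaining unit cube and has $\Delta_W\ge-M$ on $E\times E$.*

The two lemmas are proved in Apps. A.2 and A.3.

*Proof of Thm. 1.2.* Suppose no constant $c$ works. Then there is a sequence of triples $(N,k,F)$ in which $F$ is $k$-inductive, has $F[s_I]\le\lambda$, and is described by $n=o((N/\sqrt k)^{j+1})$ convex clauses. Since $\lambda<1$, we have $n\ge1$, and hence $\sqrt k=o(N)$. Apply Lem. 3 to the inductive invariants $F^{(k-1)}$. As $F^{(i)}\ge F^{(k-1)}$ for $i<k$, property (c) holds for all these frames, including $F$.

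*Step 1: Every $s\in Z$ is within distance $C\sqrt k$ of a state $s'\in\Lambda$ with*
$$N^2F[s']\le W(s')+Ck.\tag{2}$$
For $k=1$, take $s'=s$. In general, let $X_t$ be the random walk from $s$ whose steps are those of a fixed action. By Doob's inequality, for a suitable constant $C_0$, it stays within distance $C_0\sqrt k$ of $s$ for $k$ steps with probability at least $1/2$. Let $T\le k-1$ be the first time at which it exceeds this distance or $F^{(k-1-t)}[X_t]=F[X_t]$. Up to time $T$ the walk is in $\Lambda$, so
$$Y_t=N^2F^{(k-1-t)}[X_t]-W(X_t)+M\ \ge\ 0.$$
By (d), $Y_0\le M$. For $t<T$,
$$F^{(k-1-t)}[X_t]=\Phi(F^{(k-2-t)})[X_t]\ \ge\ \mathbb E\bigl(F^{(k-2-t)}[X_{t+1}]\mid X_t\bigr).$$
By (a) and zero drift, the expected change of $W$ in one step is bounded by a constant. Thus $\mathbb E\,Y_T\le Ck$. Some outcome therefore stays within distance $C_0\sqrt k$ and has $Y_T\le2Ck$. Its endpoint $X_T$ is the desired $s'$.

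*Step 2: Rescaling.* Tile space by cubes of side $b=M\sqrt k$. By Step 1 and $|Z|\ge cN^d$, the states of $\Lambda$ satisfying (2) meet $\Omega((N/\sqrt k)^d)$ tiles. Select one such state in each of these tiles. After a translation, $\Lambda/b$ lies in $[0,L)^d$ for a power of two $L=\Theta(N/\sqrt k)$.

The function $W(b\,\cdot)/b^2$ meets the hypotheses of Lem. 4 with $m=j+1$, also if $M$ is enlarged there. Choose $\theta$ so small that $\Omega(L^d)$ selected states remain.

*Step 3: Coloring.* Add the trivial clause $(\mathbb R^d,1)$. Color each remaining state by its class modulo $2\mathbb Z^d$ together with a clause that is tight at it. If $x$ and $y$ have the same color, their midpoint $\mu$ lies in $\Lambda$ and in the guard of their clause. By (c), convexity and (2),
$$W(\mu)-M\ \le\ N^2F[\mu]\ \le\ N^2\,\frac{F[x]+F[y]}2\ \le\ \frac{W(x)+W(y)}2+Ck .$$
So $\Delta_W(x,y)/b^2$ is bounded below by a constant. By Lem. 4, each color occurs at most $KL^{d-j-1}$ times. There are at most $2^d(n+1)\le2^{d+1}n$ colors. Hence $n=\Omega(L^{j+1})$, a contradiction. ∎

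*Proof of Recovery Statement 1.* Thm. 1.1 gives $\limsup\Pr_N\le\lambda_{d-1}$. If $\Pr_N\le\lambda<\lambda_{d-1}$ infinitely often, then the least fixed points of $\Phi$ contradict Lem. 3 for $j=d-1$. ∎

## 6 The Simple Random Walk

Critical thresholds may coincide. We now show that all $d$ steps of the staircase can occur. For real $n\ge1$ and a fixed $R>1$, let
$$h_n(t)=\int_t^R\sigma^{1-n}\,d\sigma\Big/\int_1^R\sigma^{1-n}\,d\sigma .$$
For integer $n$, this is the probability that $n$-dimensional Brownian motion, started at radius $t$, reaches radius $1$ before radius $R$.

**Theorem 2.** *Consider the simple random walk on $\mathbb Z^d$ with $D=\{|x|<R\}$, $B=\{|x|\le1\}$ and $|x_0|=\rho\in(1,R)$. Then $\lambda_j=h_{j+1}(\rho)$ for $0\le j\le d-1$. Every $\lambda>\lambda_j$ has, for large $N$, an inductive invariant with $O(N^j)$ linear clauses.*

*Proof.* The covariance is $\mathrm{Id}/d$, so the trace condition reads $\operatorname{tr}Q\le0$. Let $b=-h_n'(|x|)/|x|>0$. In an orthonormal basis $e_1,\dots,e_d$ with $e_1$ radial, the Hessian of $h_n(|x|)$ is
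$$b\cdot\operatorname{diag}(n-1,-1,\dots,-1).\tag{3}$$

*Upper bound.* Let $\mathcal P$ consist of the rational traceless matrices whose form vanishes on a rational subspace of codimension $j$. Then $\overline{\mathcal P}\subseteq\mathcal Q_j$. Also, $\overline{\mathcal P}$ contains every traceless matrix whose form vanishes on *some* subspace of codimension $j$. Indeed, a small rotation makes the subspace rational, and the remaining constraints are linear with rational coefficients.

Let $u$ be $1$ on $B$ and $h_{j+1}(|x|)$ elsewhere. Let a quadratic with Hessian $A$ touch $u$ from below. If it does so in $B$, it has a local maximum there, so $A\preceq0$. Otherwise (3) gives
$$A\ \preceq\ b\cdot\operatorname{diag}(j,\underbrace{-1,\dots,-1}_{j},0,\dots,0).$$
This matrix is traceless. For $j=0$ it is zero. For $j\ge1$ its form vanishes on the span of $e_1+\sqrt j\,e_2$ and $e_{j+2},\dots,e_d$, which has codimension $j$. So $u$ is a $\overline{\mathcal P}$-supersolution. Hence $\lambda_j\le h_{j+1}(\rho)$, and Lems. 1 and 2 supply $O(N^j)$ linear clauses for every $\lambda>h_{j+1}(\rho)$.

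*Lower bound.* Let $u$ be a $\mathcal Q_j$-supersolution, extended by $0$ to $\partial D$. Let $g(x)=h_{j+1+\varepsilon}(|x|)$ with $\varepsilon>0$. The two functions agree on both spheres. If $u<g$ somewhere in between, then $u-g$ has an interior minimum $z$. For every $\varepsilon'>0$, a quadratic with Hessian $\nabla^2g(z)-\varepsilon'\mathrm{Id}$ then touches $u$ from below, so this Hessian lies below some $Q\in\mathcal Q_j$.

By (3), the largest eigenvalue of $Q$ is at least $(j+\varepsilon)b-\varepsilon'$. Each of its at most $j$ negative eigenvalues is at least $-b-\varepsilon'$. For small $\varepsilon'$ we get $\operatorname{tr}Q\ge\varepsilon b-(j+1)\varepsilon'>0$, a contradiction. Thus $u(x_0)\ge h_{j+1+\varepsilon}(\rho)$. Let $\varepsilon\to0$. ∎

*Example 1.* For $R=\rho^2$ we obtain $\lambda_j=1/(1+\rho^{\,j-1})$, so all critical thresholds differ. The table in Sect. 1 is the case $d=3$, $\rho=10$. △

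*Example 2.* Wiggle room close to $1$ can be worth only a constant factor. Let $d=3$, $0<\gamma<1/2$ and $\rho=1/\gamma$. Then $\lambda_2<\gamma$, while $\lambda_1=1-\ln\rho/\ln R>1-\gamma$ for large $R$. Every threshold in $[\gamma,1-\gamma]$ costs $\Theta(N^2)$ linear clauses. △

## 7 Consequences for PrIC3

**Better oracles do not remove the staircase.** When the core loop of PrIC3 reports safety, one of its frames is an inductive invariant described by learned clauses. The guards in [1] fix some variables and leave the others free, so they are convex.

**Corollary 1.** *Let the core loop of PrIC3 prove a threshold $\lambda<\lambda_j$, $j\le d-2$, for a walk system, using any oracle and heuristic.*

1. *With constant, linear or hybrid generalization it learns $\Omega(N^{j+1})$ clauses, where each linear segment counts as a clause.*
2. *With arbitrary bounds that each depend on one variable, such as polynomials of any degree, it learns $\Omega(N^j)$ clauses.*

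*Proof.* The first claim is Thm. 1.2 with $k=1$. For the second, splitting a clause by the value of its variable yields $O(N)$ clauses with constant bounds. ∎

**Richer guards do not remove the first step.** The templates of [2] allow Boolean combinations as guards. The next bound allows any guards at all.

**Corollary 2.** *Let $\lambda<\lambda_0$ for a walk system. If an inductive invariant for $\lambda$ agrees at every state with one of $n$ affine functions, then $n=\Omega(N)$.*

*Proof.* Suppose $n=o(N)$ along a sequence, and apply Lem. 3 with $j=0$. Choose an integer vector $v$ with $v^\top Av>0$. Only $O(N^{d-1})$ lines in direction $v$ meet $\Lambda$, so one contains $\Omega(N)$ points of $Z$. At these points $0\le W-N^2F_N\le M$. Along the line, $W$ has second derivative at least $v^\top Av$. So an affine function is within $M$ of $W$ at only $O(1)$ lattice points of the line. Hence $n=\Omega(N)$, a contradiction. ∎

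**Saddles remove it.** By Sect. 4, every $\lambda>\lambda_{d-1}$ has an invariant with $O(1)$ clauses once bounds may be indefinite quadratics in several variables. Within linear arithmetic, *sums* help. Every quadratic form is a linear combination of the squares $s_i^2$ and $(s_i+s_l)^2$, and on states each square is piecewise linear with $O(N)$ pieces. Terms of size $O(N)$ therefore suffice. The higher steps of the staircase are thus a limit of the clause format, and they do not apply to arbitrary SMT formulae.

## 8 Conclusion

For zero-drift walk systems, wiggle room reduces the number of convex clauses by whole powers of $N$ at finitely many thresholds, and by constant factors in between. Neither oracles nor $k$-induction of fixed depth change the exponents, whereas non-convex multivariate quadratics do. We have not determined the size exactly at the critical thresholds, and our constants are not explicit. Beyond Thm. 2, we do not know the exact exponents for linear clauses.

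## A Omitted Proofs

### A.1 Proof of Lemma 1

We use the theorem on sums [9, Lem. 3.1 and Thm. 3.2], with its jets expressed by touching quadratics.

> Let $U$ be upper and $u$ lower semicontinuous on $\overline D$, both bounded, and let all maximum points of $U-u$ lie in $D$. Then there are a maximum point $z$ and points $x_n,y_n\to z$ with $U(x_n)\to U(z)$, together with quadratics touching $U$ from above at $x_n$ and $u$ from below at $y_n$, whose Hessians satisfy $X_n\preceq Y_n+\frac1n\mathrm{Id}$.

Patchworks are continuous, include the constant $1$, and are closed under finite minima. Let $v\colon\overline D\to[0,1]$ be their pointwise infimum, which is upper semicontinuous. It suffices to show $v\le u$ on $D$.

*Boundary values.* Let $y\in\partial D$. As $D$ is convex and $B\subset D$ is compact, some affine function vanishes at $y$, is nonnegative on $\overline D$, and is at least $1$ on $B$. Approximate it from above on $\overline D$ by rational affine functions and truncate at $1$. The results are patchworks, so $v(y)=0$.

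*Claim.* Let a quadratic $\varphi$ with Hessian $A$ touch $v$ from above at $z\in D\setminus B$, where $v(z)>0$. Then no $Q\in\mathcal P$ satisfies $A\prec Q$.

Otherwise, let $q$ have Hessian $Q$ and the same value and gradient as $\varphi$ at $z$. Take a closed ball $O\subset D\setminus B$ around $z$ on which $q>0$ and $\varphi\ge v$. On $\partial O$, the function $q$ exceeds $v$ by a positive margin. Perturb the affine part of $q$ so that $q$ is rational and $q(z)<v(z)$, while still $q>0$ on $O$ and $q>v$ on $\partial O$.

By compactness, a finite minimum $w$ of patchworks satisfies $w<q$ on $\partial O$. Replacing $w$ by $\min(w,q)$ inside $O$ gives a patchwork whose value at $z$ is below $v(z)$. This contradiction proves the claim.

*Comparison.* Extend $u$ by $0$ to $\partial D$, and suppose $\max(v-u)>0$. Let $U=v+\varepsilon|x|^2$. For small $\varepsilon>0$, every maximum point $z$ of $U-u$ has $v(z)>u(z)$. It therefore lies in $D\setminus B$ and has $v(z)>0$.

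Apply the quoted theorem. For large $n$, a quadratic with Hessian $X_n-2\varepsilon\,\mathrm{Id}$ touches $v$ from above at $x_n\in D\setminus B$, and $v(x_n)>0$. Since $u$ is a supersolution, $Y_n\preceq Q_n$ for some $Q_n\in\overline{\mathcal P}$. Hence
$$X_n-2\varepsilon\,\mathrm{Id}\ \preceq\ Q_n-\varepsilon\,\mathrm{Id}\ \prec\ Q$$
for any $Q\in\mathcal P$ close enough to $Q_n$. This contradicts the claim. ∎

### A.2 Proof of Lemma 3

*The limit.* For $x\in D$, let $u(x)$ be the infimum of $\liminf_iF_{N_i}[s_i]$ over all sequences with $N_i\to\infty$ and $s_i/N_i\to x$. By diagonalization, the infimum is attained and $u$ is lower semicontinuous. Clearly $u(x_0)\le\lambda$.

Every $x\in B$ is the apex of a truncated open cone in the interior of $B$. By Blumenthal's zero-one law, Brownian motion from $x$ with covariance $\Sigma_a$ almost surely enters this cone immediately. By Donsker's theorem, the walk from $s_i$ that always uses action $a$ thus reaches a bad state with probability tending to $1$. Inductive frames bound this probability from above, so $u=1$ on $B$.

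*A test function.* As $u(x_0)<\lambda_j$, the function $u$ is not a $\mathcal Q_j$-supersolution. So a quadratic $\varphi_0$ touches $u$ from below at some $z\in D$, and its Hessian $A_0$ lies below no matrix of $\mathcal Q_j$. For some $\kappa>0$, the matrix $A=A_0-\kappa\,\mathrm{Id}$ satisfies
$$Q\succeq A\ \text{ and }\ \operatorname{tr}(\Sigma_aQ)\le\kappa\text{ for all }a\quad\Longrightarrow\quad Q\text{ has }j+1\text{ eigenvalues}\le-\kappa.\tag{4}$$
Indeed, counterexamples for $\kappa\to0$ would be bounded, because $\Sigma_a\succ0$. They would accumulate at a matrix of $\mathcal Q_j$ above $A_0$. Taking $Q=0$ in (4) shows that $A$ has a positive eigenvalue.

Let $\varphi=\varphi_0-\frac\kappa2|x-z|^2$, which has Hessian $A$. Choose $r$ such that the closed $r$-ball around $z$ lies in $D$ and $u\ge\varphi_0$ on it. On $\Lambda$, define
$$f(s)=N^2\bigl(F_N[s]-\varphi(s/N)\bigr).$$
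Call $s\in\Lambda$ *central* if $|s-Nz|<rN/2$. We have $u-\varphi\ge\kappa r^2/8$ for $r/2\le|x-z|\le r$. By compactness, $f\ge\kappa r^2N^2/16$ at all non-central points once $N$ is large. Since $u(z)=\varphi(z)$, for infinitely many $N$ some $s_0\in\Lambda$ has $f(s_0)<\kappa r^2N^2/32$. For these $N$ and $\eta=\kappa r/64$,
$$f(s)>f(s_0)+\eta N|s-s_0|\qquad\text{for all non-central }s.\tag{5}$$

Every inner state, bad or not, has $\mathbb E\,F_N[s+\xi_a]\le F_N[s]$. With $\tau_a=-\frac12\operatorname{tr}(\Sigma_aA)$, equation (1) gives, for large $N$,
$$\mathbb E\,f(s+\xi_a)\le f(s)+\tau_a\qquad\text{for all central }s.\tag{6}$$
A minimizer of $f$ is central by (5), so $\tau_a\ge0$. Thus (4) applies to $Q=A$. The matrix $A$ has $j+1$ negative eigenvalues and a positive one, whence $j\le d-2$.

*The envelope.* For $x\in\mathbb R^d$, let
$$\Gamma(x)=\min_t\ \Bigl(\sum_st_sf(s)+\eta N\Bigl|x-\sum_st_s\,s\Bigr|\Bigr),$$
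where $t$ ranges over the probability distributions on $\Lambda$. The objective is jointly convex in $(x,t)$, so $\Gamma$ is convex. Also $\Gamma\le f$ on $\Lambda$.

An optimal $t$ is supported on central points, because by (5), moving weight from a non-central point to $s_0$ lowers the objective. Its translate by $\xi_a$ is therefore admissible for $x+\xi_a$. Now (6) yields
$$\mathbb E\,\Gamma(x+\xi_a)\le\Gamma(x)+\tau_a\qquad\text{for all }x\in\mathbb R^d.\tag{7}$$

*Subgradients vary slowly.* Let $p\in\partial\Gamma(x)$ and $g(h)=\Gamma(x+h)-\Gamma(x)-p\cdot h\ge0$. Fix an action $a$. By (7), $g\le C$ on the support of $\xi_a$, and hence on its convex hull. As $\xi_a$ has mean zero and $\Sigma_a\succ0$, this hull contains a ball of some radius $2r_0$ around $0$.

If $|x'-x|\le r_0$ and $p'\in\partial\Gamma(x')$, then every unit vector $e$ satisfies
$$C\ge g(x'-x+r_0e)\ge r_0\,(p'-p)\cdot e.$$
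Chaining this estimate along a segment gives, for all $x,x'$ and all their subgradients,
$$|p-p'|\le C\,(1+|x-x'|).\tag{8}$$

*Contact points.* For $|p|\le\eta N$, let $s_p$ minimize $f(s)-p\cdot s$ on $\Lambda$, with minimum $m_p$. By (5), $s_p$ is central. The definition of $\Gamma$ gives $\Gamma(x)\ge p\cdot x+m_p$ for all $x$. Hence $\Gamma(s_p)=f(s_p)$ and $p\in\partial\Gamma(s_p)$.

Let $Z$ be the set of all $s_p$. The sets $\partial\Gamma(s)$, $s\in Z$, cover a ball of radius $\eta N$. By (8), each has diameter at most $C$. So $|Z|\ge cN^d$.

*Smoothing.* Let $W=\Gamma*\psi+N^2\varphi(\cdot/N)$. The function $\Gamma*\psi$ is convex. By (8), its Hessian is bounded and $\Gamma\le\Gamma*\psi\le\Gamma+C$. This proves (a), (c) and (d) for large $M$.

By (1), (7) and Taylor's formula,
$$0\ \ge\ \mathbb E\,W(x+\xi_a)-W(x)=\mathbb E\int_0^1(1-t)\,\xi_a^\top\,\nabla^2W(x+t\xi_a)\,\xi_a\,dt .$$
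Average over a cube of side $\ell$ on which $\nabla^2W$ has mean $Q$. A bounded shift of the cube changes this mean by $O(1/\ell)$. Hence $\operatorname{tr}(\Sigma_aQ)\le C/\ell$, which is at most $\kappa$ for $\ell\ge M$ and large $M$. Since $Q\succeq A$, (4) yields (b). ∎

### A.3 Proof of Lemma 4

Let $I_0=[0,L)^d$ and $H=\nabla^2W$. Write $H_I$ for the mean of $H$ over a cube $I$, and $3I$ for the concentric cube of three times the side. *Scales* are the powers of two in $[1,L]$. We fix $\delta\in(0,1]$ in Step 3.

*Step 1: Few cubes are not flat.* For a scale $\ell$, let $r=\delta\ell$, $\psi_r=r^{-d}\psi(\cdot/r)$ and $g_\ell=(H\mathbf 1_{5I_0})*\psi_r$. On $3I_0$, this is the Hessian of $W*\psi_r$. Call a dyadic cube $I\subseteq I_0$ of side $\ell$ *flat* if $\|\nabla g_\ell\|\le\delta/\ell$ on $3I$.

If $I$ is flat, then $g_\ell$ varies by $O(\delta)$ on $3I$, and its mean over $I$ is $H_I+O(\delta)$. Also $|W-W*\psi_r|\le M\delta^2\ell^2$, since $\psi$ is even. Hence, with $C_1$ depending only on $d$ and $M$,
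$$\Delta_W(x,y)\le\tfrac14(y-x)^\top H_I\,(y-x)+C_1\delta\ell^2\qquad\text{for }x,y\in3I.\tag{9}$$

The second derivatives of $g_\ell$ are $O(r^{-2})$. So if $I$ is not flat, then $\|\nabla g_\ell\|\ge\delta/(2\ell)$ on a ball of radius $c\delta^3\ell$ in $5I$. This gives
$$\int_{5I}\|r\nabla g_\ell\|^2\ge c(\delta)\,|I|.$$
As $\hat\psi$ decays rapidly, $\sum_\ell|\delta\ell\omega|^2|\hat\psi(\delta\ell\omega)|^2$ is bounded uniformly in $\omega$. Plancherel's theorem thus gives $\sum_\ell\int\|r\nabla g_\ell\|^2\le C|I_0|$. The cubes $5I$ of one scale have bounded overlap. So the volumes of the non-flat cubes, over all scales, sum to at most $C(\delta)|I_0|$.

*Step 2: Most points have few breaks.* For $x\in I_0$, let $I_x(\ell)$ be its dyadic cube of side $\ell$. Define reference matrices from large scales to small ones. Put $\bar H_x(L)=H_{I_0}$. Put $\bar H_x(\ell)=\bar H_x(2\ell)$ if this matrix is within $\delta$ of $H_{I_x(\ell)}$. Otherwise put $\bar H_x(\ell)=H_{I_x(\ell)}$ and call $\ell$ a *jump*. A *break* of $x$ is a scale that is a jump or at which $I_x(\ell)$ is not flat.

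For uniformly random $x$, the matrices $H_{I_x(\ell)}$, with $\ell$ decreasing, form a martingale bounded by $M$. Jumps are stopping times, and the increments between them are orthogonal. So the expected number of jumps is at most $M^2/\delta^2$. By Step 1, the expected number of breaks is bounded too.

By Markov's inequality, there is a constant $t_0$ such that at most $\theta L^d$ unit cubes have more than $t_0$ breaks. Discard these, and let $E$ be as in the lemma.

*Step 3: A forbidden cone.* Fix a small $\gamma\in(0,1)$, depending on $M$ and $\kappa$, and a finite $\gamma$-net $\mathcal V$ of the $m$-dimensional subspaces. Every reference matrix $\bar H$ has norm at most $M$ and $m$ eigenvalues $\le-\kappa$. Assign to it a subspace $V(\bar H)\in\mathcal V$ within $\gamma$ of the span of the corresponding eigenvectors. Then
$$h^\top\bar Hh\le-\tfrac\kappa2|h|^2\qquad\text{whenever }\operatorname{dist}(h,V(\bar H))\le\gamma|h|.$$

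Choose $\delta$ with $(C_1+1)\delta\le\kappa/64$, and a power of two $\ell_0\ge4$ with $\kappa\ell_0^2/64>M$. Let $\ell\ge\ell_0$ be a scale that is not a break of $x\in E$. Then
$$y\in E,\quad \ell/2<|y-x|\le\ell\quad\Longrightarrow\quad\operatorname{dist}\bigl(y-x,\,V(\bar H_x(\ell))\bigr)>\gamma|y-x|.\tag{10}$$
Otherwise, (9) would give $\Delta_W(x,y)\le-\kappa\ell^2/32+(C_1+1)\delta\ell^2<-M$.

*Step 4: Induction on the number of breaks.* Let $\nu=d-m\ge1$. We construct constants $K_t$ with the following property:

> If $\ell$ is a scale, $E'\subseteq E$ has diameter at most $\ell$, and each point of $E'$ has at most $t$ breaks in $[\ell_0,\ell]$, then $|E'|\le K_t\ell^\nu$.

The case $t=t_0$ proves the lemma, since $E$ splits into boundedly many sets of diameter at most $L$.

Start with $K_{-1}=0$, and let $t\ge0$. For $\ell<\ell_0$, the set $E'$ has boundedly many points, so assume $\ell\ge\ell_0$. At the cost of a factor $|\mathcal V|$, we may assume that $V(\bar H_x(\ell))$ is the same subspace $V$ for all $x\in E'$. Let $\pi$ be the orthogonal projection onto $V^\perp\cong\mathbb R^\nu$.

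Let $\beta(x)$ be the largest break of $x$ in $[\ell_0,\ell]$, or $\ell_0/2$ if there is none. The reference matrix of $x$ is constant on the scales in $(\beta(x),\ell]$. So (10) gives, for $x,y\in E'$,
$$|y-x|>\beta(x)\quad\Longrightarrow\quad|\pi y-\pi x|>\gamma|y-x|.\tag{11}$$

Consider the dyadic cubes $J\subset\mathbb R^\nu$ that meet $\pi E'$ and have side $\sigma_J\in[\ell_0/2,\ell]$. Let $E_J=E'\cap\pi^{-1}J$. Call $J$ *ready* if $\beta\ge\sigma_J$ on $E_J$. All cubes of side $\ell_0/2$ are ready. So the maximal ready cubes cover $\pi E'$. They are disjoint and lie in a cube of side $3\ell$, whence
$$\sum_J\sigma_J^\nu\le(3\ell)^\nu.\tag{12}$$

For a maximal ready cube $J$, the set $E_J$ has diameter at most $C\sigma_J$. This is clear if $\sigma_J=\ell$. Otherwise the parent of $J$ is not ready, so it contains $\pi x$ for some $x\in E'$ with $\beta(x)<2\sigma_J$. By (11), every $y\in E_J$ then has $|y-x|\le2\sqrt\nu\,\sigma_J/\gamma$.

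Split $E_J$ into boundedly many sets of diameter at most $\sigma_J/2$.

- If $\sigma_J=\ell_0/2$, each set has boundedly many points.
- If $\sigma_J\ge\ell_0$, every $y\in E_J$ has the break $\beta(y)\ge\sigma_J$, and thus at most $t-1$ breaks in $[\ell_0,\sigma_J/2]$. The induction hypothesis applies to each set.

In both cases $|E_J|\le C(K_{t-1}+1)\sigma_J^\nu$. Summing with (12) gives the claim, with $K_t=C'(K_{t-1}+1)$. ∎
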